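# Exact Convergence Conditions for a Learning Rule for Gradient and Hamiltonian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Howse, Abdallah and Heileman (1995) state that their learning rule drives the state error to zero for every stable state gain and every positive definite parameter gain, even if the parameter matrices are made sparse, symmetric or skew-symmetric. Their proof uses a Lyapunov inequality between the two gains, and without some such hypothesis the statement is false. In this paper the weakest possible hypothesis is found. A necessary and sufficient condition is given for the error to vanish for all bounded regressors. It allows non-symmetric gains and arbitrary linear restrictions on all but one square block of the parameters. When every state equation is adapted, the condition is a linear matrix inequality. In general it is strictly weaker than weighted strict positive realness, the best sufficient condition known to us. The worst-case integral squared error is also determined exactly.

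**Key Words:** System identification, Adaptive systems, Converse theorems

# Chapter 1. Introduction

A learning rule for a dynamical system is chosen before the inputs are known, so one would like its error to vanish whatever they turn out to be. Howse, Abdallah and Heileman (1995) study this question for the systems

$$\dot x=\sum_{i=1}^k A_if_i(x)+B\,g(u(t)),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1.1}$$

Symmetric and skew-symmetric matrices $A_i$ describe the gradient and Hamiltonian parts of the dynamics. Their rule has a state gain $R_s$ and a parameter gain $R_p$. Their main result, Theorem 4.1, asserts that along bounded solutions the state error vanishes whenever $R_s$ has negative eigenvalues and $R_p$ is symmetric positive definite. Its proof follows the design of Parks (1966) and Narendra and Annaswamy (1989), and is valid under the further hypothesis

$$R_pR_s+R_s^\dagger R_p\prec0. \tag{1.2}$$

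Chapter 5 shows that this hypothesis cannot simply be omitted.

Later work weakened conditions of this kind. Barkana, Teixeira and Hsu (2006) and Hsu, Teixeira, Costa and Assunção (2015) require only that the error transfer function become strictly positive real after multiplication by a constant weight. They characterize the plants which can be given that property, but this does not show that learning requires it. In the other direction, Kokotović, Riedle and Praly (1985) give a stability and instability criterion for slow adaptation with a given periodic regressor. Tsakalis (1997) constructs error bursts which are driven by disturbances. The converse passivity theorems of Khong and van der Schaft (2018) assume a uniform gain bound against *all* passive systems. That is much stronger than convergence of one learning rule. To our knowledge, none of this work determines the gains for which the rule converges.

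In this paper those gains are determined, including all boundary cases. The answer gives convergence for gains to which no strict positive realness condition applies, with any weight. It also shows exactly how restrictions on the parameters change the admissible gains. Finally, the optimized Lyapunov bound on the integral squared error is proved to be the true worst case.

Several tools are borrowed. Constant weights come from the papers on weighted passivity cited above. Convexity by concatenation of signals is the idea of the lossless S-procedure of Megretski and Treil (1993). A related separation argument for diagonal Lyapunov matrices is due to Barker, Berman and Plemmons (1978). We also use limiting equations as in Artstein (1977), and steering by enclosed area as in Brockett (1982).

Chapter 2 sets up the error equations, and Chapter 3 describes how inputs with a prescribed error are built. The theorems are stated in Chapter 4 and illustrated in Chapter 5. Their proofs are in the Appendix.

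# Chapter 2. Constructing the Error Model

The symbols $\dagger$ and $*$ denote the transpose and the conjugate transpose. Matrices carry the inner product $\langle X,Z\rangle=\operatorname{Tr}(X^\dagger Z)$, and $|\cdot|$ is the Euclidean norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order.

Let the actual system be $\dot x=f_0(x,u)+D\Theta\varphi$. The function $f_0$, the matrix $D\in\mathbb R^{n\times p}$ and the *regressor* $\varphi(t)\in\mathbb R^N$ are known. The unknown matrix $\Theta$ and its estimate $\hat\Theta$ lie in a given subspace $\mathcal L\subseteq\mathbb R^{p\times N}$, with orthogonal projection $\Pi$. For real gains $R_s\in\mathbb R^{n\times n}$ and $R_p\in\mathbb R^{p\times n}$ the learning rule is

$$\dot{\hat x}=R_s(\hat x-x)+f_0(x,u)+D\hat\Theta\varphi,\qquad \dot{\hat\Theta}=-\Pi\big(R_p(\hat x-x)\varphi^\dagger\big).$$

The rule of Howse et al. is the case $D=I$, $f_0=0$, $\Theta=[A_1\cdots A_k\ B]$ and $\varphi=(f_1,\dots,f_k,g)$. Their three restricted rules correspond to three choices of $\Pi$. The errors $e=\hat x-x$ and $\Phi=\hat\Theta-\Theta$ satisfy

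$$\dot e=R_se+Dw,\qquad \dot\Phi=-\Pi(y\varphi^\dagger),\qquad w=\Phi\varphi,\qquad y=R_pe. \tag{2.1}$$

The rule is called **convergent** if $e(t)\to0$ for every bounded measurable $\varphi$, every $e(0)$ and every $\Phi(0)\in\mathcal L$.

The converse results need one block of parameters with some algebraic structure. We say that $\mathcal L$ has a **steering block** if, after reordering columns,

$$\mathcal L=\{[\Psi\ \ \Xi]:\Psi\in\mathcal A,\ \Xi\in\mathcal L_1\}.$$

Here $\mathcal A\subseteq\mathbb R^{p\times p}$ is a subspace which contains $I$ and is closed under products and transposes. The subspace $\mathcal L_1\subseteq\mathbb R^{p\times N_1}$ is arbitrary, and $N_1=0$ is allowed. For Equation (1.1) it is enough that one $A_i$ is unrestricted or diagonal, or that $B$ has $n$ unrestricted columns.

Define

$$E(s)=(sI-R_s)^{-1}D,\qquad H(s)=R_pE(s).$$

**Throughout, $R_s$ is Hurwitz and $H(0)$ is invertible.** In particular $D$ is injective. For injective $D$ and a space with a steering block, both assumptions are necessary for convergence. For the first, take $\varphi=0$. For the second, if $H(0)a=0$ with $a\ne0$, then $\Phi=[I\ 0]$, $\varphi=(a,0)$ and $e=E(0)a\neq0$ give an equilibrium.

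A **weight** is a symmetric $p\times p$ matrix $S$ with $S\mathcal L\subseteq\mathcal L$. For every weight, Equation (2.1) gives

$$\frac{d}{dt}\langle\Phi,S\Phi\rangle=-2\,y^\dagger Sw. \tag{2.2}$$

Put

$$\Gamma_S(\omega)=SH(i\omega)+H(i\omega)^*S,$$

and let $\mathcal S$ be the cone of weights $S\succeq0$ such that $\Gamma_S(\omega)\succeq0$ for all real $\omega$.

A **multisine** is a real signal $w(t)=\sum_j a_je^{i\omega_jt}$ with finitely many distinct real frequencies. Its **steady response** is $e(t)=\sum_jE(i\omega_j)a_je^{i\omega_jt}$, with $y=R_pe$. Let $Y$ be the span of the values of $y$, and let $\mathcal U$ be the space of $p\times N$ matrices with columns in $Y$. For $X\in\mathcal L$, let $\mathcal M(w,X)$ be the space of symmetric matrices $S$ such that, for all $U,U'\in\mathcal U$,

$$\langle SU,\Pi U'\rangle=\langle SU',\Pi U\rangle,\qquad\text{and}\qquad \Pi U=0\ \Rightarrow\ \langle SU,X\rangle=0. \tag{2.3}$$

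Every weight belongs to $\mathcal M(w,X)$. The other members give additional conservation laws, which hold as long as $y$ stays in $Y$.

# Chapter 3. Designing the Input

Suppose that $\mathcal L$ has a steering block. The method is to prescribe the error first and then solve for a regressor which produces it.

Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $\mathcal A$ and $\mathcal L_1$. Let $\mathcal A_s$ be the space of symmetric members of $\mathcal A$. It contains every weight. Write

$$[\![Z]\!]=\Pi_0(Z+Z^\dagger).$$

The space $\mathcal A^\perp$ is preserved by transposition and by multiplication by members of $\mathcal A$, so $\Pi_0$ commutes with these operations. The spectral projections of a member of $\mathcal A_s$ are polynomials in it, so they lie in $\mathcal A_s$. Testing against them shows that $S\in\mathcal A_s$ is positive semidefinite if $\langle S,Z\rangle\ge0$ for all $Z\succeq0$ in $\mathcal A_s$. In particular $\Pi_0$ preserves positive semidefiniteness.

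Split the regressor as $\varphi=(\psi,\xi)$ according to the two blocks. A **plan** is a set of continuous signals $(e,w,\xi,\Xi)$ on $t\ge0$ such that

$$\dot e=R_se+Dw,\qquad \dot\Xi=-\Pi_1(y\xi^\dagger),\qquad \Xi\in\mathcal L_1,\qquad y=R_pe.$$

Its **running cost** is the matrix

$$\Delta(t)=\int_0^t[\![yz^\dagger]\!]\,d\tau,\qquad z=w-\Xi\xi.$$

Given a plan and an invertible $\Psi_0\in\mathcal A$, solve

$$\dot\Psi=-\Pi_0(y\psi^\dagger),\qquad \psi=\Psi^{-1}z,\qquad \Psi(0)=\Psi_0.$$

Since $\dot\Psi\Psi^\dagger=-\Pi_0(yz^\dagger)$, the solution satisfies $\Psi\Psi^\dagger=\Psi_0\Psi_0^\dagger-\Delta(t)$. Suppose that for some $\gamma>0$

$$\Psi_0\Psi_0^\dagger-\Delta(t)\succeq\gamma^2I\quad\text{for all }t. \tag{3.1}$$

Then on finite intervals $\Psi$ stays in a compact set of invertible matrices, so it exists for all time. The pair $(e,[\Psi\ \Xi])$ solves Equation (2.1) for the regressor $(\psi,\xi)$, and $|\psi|\le|z|/\gamma$. We say that the plan is **realized**. A smooth plan gives a smooth regressor.

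In particular, suppose that $\xi$ and $z$ are bounded and that $\Delta(t)$ is bounded above. Then taking $\Psi_0$ to be a large multiple of $I$ realizes the plan with $\psi$ as small as desired.

Plans will be assembled from finite pieces. Let $\iota_j$ denote the standard basis vectors. Fix $\delta>0$ and a smooth curve $\kappa:\mathbb R\to\mathbb R^{N_1}$ with

$$|\kappa|\le\delta,\qquad \kappa(0)=0,\qquad \kappa(j)=\delta\iota_j\quad(j=1,\dots,N_1).$$

A **cycle** is a smooth plan, compactly supported in $(0,\infty)$, in which $\xi=\kappa(\sigma)$. Here $\sigma:(0,\infty)\to[0,N_1]$ is smooth and compactly supported, with $|\dot\sigma|\le1$ and $\dot\sigma e\equiv0$. This form of $\xi$ will let a system of type (1.1) generate it. The **cost** $\Delta$ of a cycle is its final running cost.

Concatenating cycles adds their costs and their values of $\int|e|^2$. Multiplying $(e,w,\Xi)$ by $\lambda$ multiplies both quantities by $\lambda^2$. To **subdivide** a cycle, scale it by $\ell^{-1/2}$ and repeat it $\ell$ times. This preserves $\Delta$ and $\int|e|^2$. It makes $z=O(\ell^{-1/2})$, and it keeps the running cost within $O(1/\ell)$ of the segment from $0$ to $\Delta$.

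# Chapter 4. The Learning Rule

The first theorem is the main result.

**Theorem 4.1.** *Consider the following conditions.*

*(C1) Some $S\in\mathcal S$ has $\det\Gamma_S(\omega)\not\equiv0$.*

*(C2) For every non-zero multisine $w$, with steady response $y$, and every $X\in\mathcal L$, there is an $S\in\mathcal M(w,X)$ for which $y^\dagger Sw$ has non-zero time average.*

*For every subspace $\mathcal L$, these conditions imply that the rule is convergent and that $\Phi$ is bounded. If $\mathcal L$ has a steering block, then the rule is convergent if and only if (C1) and (C2) hold.*

*Moreover, if there is a steering block and (C1) fails, there are smooth regressors of arbitrarily small amplitude for which some solution has $e(0)=0$ and $e(t)\not\to0$.*

The time average of $2y^\dagger Sw$ is $\sum_ja_j^*\Gamma_S(\omega_j)a_j$. So once (C1) holds, (C2) needs checking only for multisines whose frequencies are among the finitely many zeros of $\det\Gamma_S$. Weighted strict positive realness excludes such zeros, and Theorem 4.1 says exactly when they can be allowed. For unrestricted parameters, (C2) says that $yw^\dagger+wy^\dagger$ never has average zero.

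In the setting of Howse et al. the conditions reduce to a linear matrix inequality.

**Theorem 4.2.** *Let $D=I$ and let $\mathcal L$ have a steering block. The rule is convergent if and only if there is a weight $S\succ0$ such that*

$$P=SR_p\ \text{ is symmetric},\qquad PR_s+R_s^\dagger P\prec0. \tag{4.1}$$

*This condition is equivalent to (C1), and it is sufficient for every $\mathcal L$.*

The sufficiency here is the known weighted Lyapunov argument, adapted to $\mathcal L$. The necessity is the new part. Condition (4.1) implies $P\succ0$, so $R_p=S^{-1}P$ must be diagonalizable with positive eigenvalues. Hsu et al. (2015) require this of the high frequency gain in order to obtain weighted passivity. It is now seen to be necessary for convergence itself.

The weights are easy to list for the usual restrictions. A column with prescribed zeros forces $S$ to preserve the corresponding coordinate subspace. A full symmetric or skew-symmetric block forces $S$ to commute with all such matrices, and hence to be scalar. For $n\ge2$ and symmetric $R_p\succ0$ this gives the following table.

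| Restriction | Exact condition for convergence |
|---|---|
| None | $PR_s+R_s^\dagger P\prec0$ for some $P\succ0$ which commutes with $R_p$ |
| Some entries set to zero | (4.1), with $S_{ij}=0$ unless rows $i$ and $j$ have the same zero pattern |
| Some $A_i$ ranges over all symmetric, or all skew-symmetric, matrices | $R_pR_s+R_s^\dagger R_p\prec0$ |

The next theorem gives the size of the worst transient.

**Theorem 4.3.** *Let $\mathcal L$ have a steering block. Let $e(0)=0$ and $\Phi(0)=\Phi_0=[\Psi_0\ \Xi_0]$, with $\Psi_0$ invertible. Then*

$$\sup_{\varphi\ \mathrm{bounded}}\int_0^\infty|e|^2dt=\min\big\{\langle\Phi_0,S\Phi_0\rangle:\ S\in\mathcal S,\ \ \Gamma_S(\omega)\succeq E(i\omega)^*E(i\omega)\ \ \forall\omega\big\},$$

*where the minimum of the empty set is $\infty$. The supremum is unchanged if $\varphi$ is required to be smooth and bounded by any given positive number.*

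*For $D=I$ the frequency constraint says that $P=SR_p$ is symmetric and $PR_s+R_s^\dagger P\preceq-I$.*

Thus for $D=I$ the worst-case error is the value of a semidefinite program. Limiting the amplitude of the regressor does not reduce it.

In Equation (1.1) part of the regressor is generated by the system and cannot be chosen freely. The last theorem shows that the criterion is still necessary within that class.

**Theorem 4.4.** *Let $D=I$. Fix linear restrictions on $A_1,\dots,A_k$, leave $B$ unrestricted, and suppose that no weight $S\succ0$ satisfies (4.1).*

*(a) There is a system of the form (1.1) with these restrictions, one further unrestricted matrix $A_{k+1}$, and $n+1$ inputs, which has the following properties. Bounded inputs give bounded states, and $e(t)\not\to0$ for some bounded smooth input and some initial condition.*

*(b) Suppose there are no restrictions. Take any system (1.1) with continuous $f_i$, $g(u)=u$ and $m\ge2n$, and any bounded solution of its unforced equation. Then there are inputs of arbitrarily small amplitude which produce this same solution, and for which $e(t)\not\to0$ from some initial estimate.*

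Consequently, for $n\ge2$ and symmetric $R_p\succ0$, the unrestricted conclusion of Howse et al. holds for all of their systems exactly under the first condition in the table. Their conclusion with all restrictions included holds exactly under (1.2).

# Chapter 5. Examples

First take $D=I$ and

$$R_s=\begin{pmatrix}1&2\\-2&-3\end{pmatrix},\qquad R_p=\begin{pmatrix}1&0\\0&r\end{pmatrix},\qquad r>0.$$

Both eigenvalues of $R_s$ equal $-1$. If $r\ne1$, a matrix $P\succ0$ commuting with $R_p$ is diagonal, and the first diagonal entry of $PR_s+R_s^\dagger P$ is positive. So the unrestricted rule is convergent if and only if $r=1$.

The failure at $r=4$ can be checked directly. Let the system $\dot x=-x+u$ rest at $x=u\ne0$, and put $c=|\varphi|^2$. Then $\ddot e=R_s\dot e-cR_pe$, whose characteristic polynomial is

$$s^4+2s^3+(1+5c)s^2-cs+4c^2.$$

The negative coefficient forces a root with positive real part. This contradicts the statement of Howse et al.

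At $r=1$ the unrestricted rule is convergent although (1.2) fails. For $\Phi_0$ of rank two, Theorem 4.3 gives the worst-case error

$$\langle\Phi_0,S\Phi_0\rangle,\qquad S=\begin{pmatrix}7/2&2\\2&3/2\end{pmatrix},$$

where $S$ solves $SR_s+R_s^\dagger S=-I$. By the table, adding a symmetric or skew-symmetric parameter matrix destroys convergence for these gains.

The second example shows the role of (C2). Take $n=4$, $p=2$ and

$$R_s=\begin{pmatrix}0&I\\-I&-2I\end{pmatrix},\qquad D=\begin{pmatrix}0\\I\end{pmatrix},\qquad R_p=\begin{pmatrix}0&1&1&0\\-1&2&0&2\end{pmatrix}.$$

This is the rule of Howse et al. with the first two parameter rows set to zero, since these two rows of $R_p$ can be completed to a symmetric positive definite matrix. Here

$$H(s)=\frac1{(s+1)^2}\begin{pmatrix}s&1\\-1&2s+2\end{pmatrix},\qquad \Gamma_I(\omega)=\frac4{(1+\omega^2)^2}\begin{pmatrix}\omega^2&-i\omega\\ i\omega&1+\omega^2\end{pmatrix}.$$

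The last matrix is positive definite for $\omega\ne0$, so (C1) holds. The only multisines left to test are the constants $w=c\iota_1$, for which $y=-c\iota_2$. For these $yw^\dagger+wy^\dagger\ne0$, so the unrestricted rule is convergent.

However, no weight makes $SH$ strictly positive real. Letting $\omega\to\pm\infty$ shows that $S\operatorname{diag}(1,2)$ is symmetric for every $S\in\mathcal S$. Hence $S$ is diagonal, and $\iota_1^\dagger\Gamma_S(0)\iota_1=0$.

Now add to an unrestricted $2\times2$ block one column with a single adapted entry.

- If that entry is in the first row, then $\Xi=\iota_1$, $\xi=1$, $\psi=0$ and $e=E(0)\iota_1$ give an equilibrium. The rule is not convergent.
- If it is in the second row, then $\mathcal M(c\iota_1,X)$ still contains every symmetric matrix. The rule is convergent.

These two rules have the same $H$, the same weights and the same cone $\mathcal S$. So no condition on weighted passivity alone can decide convergence.

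# Chapter 6. Conclusion

The hypothesis (1.2) has been replaced by an exact condition on the gains and the parameter restrictions, and the worst-case integral squared error has been computed. Sufficiency holds for every linear restriction. Necessity has been proved for spaces with a steering block, and we do not settle it for other spaces. A particular system with few inputs may also be learned under weaker conditions, because it generates only some regressors.

# Appendix A. Proofs

Write $\partial=d/dt$ and $\chi(s)=\det(sI-R_s)$. A tilde denotes the Fourier transform. Fix a real $\rho\in C_c^\infty(0,1)$ with $\int\rho^2=1$.

For $v\in C_c^\infty((0,\infty);\mathbb R^p)$, the signals

$$w=\chi(\partial)v,\qquad e=\operatorname{adj}(\partial I-R_s)Dv$$

satisfy $\dot e=R_se+Dw$. We call them a **pulse**. With $\xi=0$ and $\Xi=0$ a pulse is a cycle, and Plancherel's theorem gives

$$\langle S,\Delta\rangle=2\int y^\dagger Sw\,dt=\frac1{2\pi}\int\tilde w^*\,\Gamma_S\,\tilde w\,d\omega\qquad(S\in\mathcal A_s). \tag{A.1}$$

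Also $\int y=\chi(0)H(0)\int v$. So there is a pulse with any prescribed value of $\int y$, depending linearly on that value.

For $U\in\mathbb R^{p\times N_1}$, the **sweep** of $U$ is the following piece of a plan. For $j=1,\dots,N_1$ in turn, move $\sigma$ slowly to $j$ while $e=0$ and $w=0$, and then run the pulse with $\int y=-U\iota_j/\delta$. Finally return $\sigma$ to $0$. Then $-\int y\xi^\dagger=U$. A sweep which starts at $\Xi=X$ therefore ends at $X+\Pi_1U$, and adds to the cost

$$[\![UX^\dagger]\!]+O(|U|^2). \tag{A.2}$$

During the sweep the running cost changes by $O(|U||X|+|U|^2)$. The constants depend on $\delta$, but not on $U$ or $X$.

## Proof of Theorem 4.1

Two lemmas are needed for the necessity. Both assume a steering block.

**Lemma A.1.** *Let $S\in\mathcal A_s$ and $\mu\ge0$. If $\langle S,\Delta\rangle\ge\mu\int|e|^2$ for every cycle, then $S$ is a weight and $\Gamma_S(\omega)\succeq\mu E(i\omega)^*E(i\omega)$ for all $\omega$.*

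*Proof.* For $\omega>0$ and $a\in\mathbb C^p$, take the pulse with $v=\rho(t/T)\operatorname{Re}\big(ae^{i\omega t}/\chi(i\omega)\big)$. On $[0,T]$,

$$w=\rho(t/T)\operatorname{Re}(ae^{i\omega t})+O(1/T),\qquad e=\rho(t/T)\operatorname{Re}\big(E(i\omega)ae^{i\omega t}\big)+O(1/T).$$

Divide the hypothesis by $T$ and let $T\to\infty$. This gives $a^*\Gamma_S(\omega)a\ge\mu|E(i\omega)a|^2$. Conjugation and continuity cover $\omega\le0$.

Next let $X\in\mathcal L_1$ and $U\perp\mathcal L_1$. Starting from $\Xi=0$, perform the sweep of $X$, then $\ell^3$ sweeps of $\ell^{-2}U$, and then the sweep of $-X$. This is a cycle. By (A.2) its cost is $\ell[\![UX^\dagger]\!]+O(1)$, so

$$0\le\langle S,\Delta\rangle=2\ell\langle U,SX\rangle+O(1).$$

Letting $\ell\to\infty$ for both $U$ and $-U$ gives $\langle U,SX\rangle=0$. Hence $S\mathcal L_1\subseteq\mathcal L_1$. Since also $S\mathcal A\subseteq\mathcal A$, the matrix $S$ is a weight. ♦

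**Lemma A.2.** *Let $Z\in\mathcal A_s$ satisfy $\langle S,Z\rangle\ge0$ for all $S\in\mathcal S$. Then for every $\epsilon>0$ some cycle has cost $\Delta\preceq Z+\epsilon I$.*

*Proof.* The sums of a cycle cost and a positive semidefinite member of $\mathcal A_s$ form a convex cone. It is enough to show that $Z$ is in its closure. Otherwise some $S\in\mathcal A_s$ is non-negative on the cone and has $\langle S,Z\rangle<0$. Then $S\succeq0$, and Lemma A.1 with $\mu=0$ gives $S\in\mathcal S$. This is a contradiction. ♦

*Proof of the theorem.*

**Part 1) The conditions are sufficient.** Let $S$ be given by (C1). If $Sa=0$ for a real vector $a$, then $a^\dagger\Gamma_Sa=0$ and hence $\Gamma_Sa=0$ at every frequency. This forces $a=0$, so $S\succ0$.

Fix a bounded regressor and a solution. Put $V=\langle\Phi,S\Phi\rangle$ and $y_0=R_p\exp(R_st)e(0)$. Let $w_T$ equal $w$ on $[0,T]$ and zero elsewhere. By causality and Plancherel's theorem,

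$$J(T):=2\int_0^T(y-y_0)^\dagger Sw\,dt=\frac1{2\pi}\int\tilde w_T^*\,\Gamma_S\,\tilde w_T\,d\omega\ge0. \tag{A.3}$$

Equation (2.2) gives, for some $C,\alpha>0$,

$$V(T)+J(T)=V(0)-2\int_0^Ty_0^\dagger Sw\,dt\le V(0)+C\int_0^T\exp(-\alpha t)\,(1+V)\,dt.$$

By Gronwall's inequality $V$ and $J$ are bounded. Therefore $\Phi$, $w$, $e$, $\dot e$ and $\dot\Phi$ are bounded.

Write $\det\Gamma_S(\omega)=q(i\omega)/r(i\omega)$, where $q\ne0$ and $r$ are real polynomials and $r$ has no imaginary roots. Let $F(s)=q(s)/(s+1)^d$, with $d$ larger than both degrees. Since $\Gamma_S$ is bounded and positive semidefinite, there are $c_1,c_2>0$ with

$$\Gamma_S(\omega)\succeq c_1(\det\Gamma_S(\omega))^2I\succeq c_2|F(i\omega)|^2I.$$

Let $K\in L^1$ be the causal impulse response of $F$, and extend $w$ by zero to $t<0$. Then $\int_0^T|K\star w|^2\le J(T)/c_2$. So the convolution $K\star w$ is square integrable.

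Take any sequence $t_j\to\infty$. Along a subsequence, the shifts of $e$ and $\Phi$ by $t_j$ converge locally uniformly, and the shifts of $\varphi$ converge weak-$*$ in $L^\infty$. Passing to the limit in the integral form of (2.1) gives a bounded solution $(\bar e,\bar\Phi)$ on all of $\mathbb R$, with regressor $\bar\varphi$. The shifts of $w$ converge weak-$*$ to $\bar w=\bar\Phi\bar\varphi$.

Hence the shifts of $K\star w$ converge pointwise to $K\star\bar w$, which vanishes by Fatou's lemma. Applying $(\partial+1)^d$ gives $q(\partial)\bar w=0$ in the sense of distributions. A solution of this equation which is bounded on $\mathbb R$ is a multisine. Its steady response is $\bar e$, because that is the only bounded response on $\mathbb R$.

Put $X=\bar\Phi(0)$ and $U(t)=-\int_0^t\bar y\bar\varphi^\dagger\in\mathcal U$, so that $\bar\Phi=X+\Pi U$. For $S'\in\mathcal M(\bar w,X)$ define on $\mathcal U$

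$$\Lambda(U)=\langle S'U,X\rangle+\tfrac12\langle S'U,\Pi U\rangle.$$

The first condition in (2.3) gives

$$\frac d{dt}\Lambda(U)=\langle S'\dot U,X+\Pi U\rangle=-\bar y^\dagger S'\bar w.$$

The two conditions together give $\Lambda(U+U')=\Lambda(U)$ whenever $U'\in\mathcal U$ and $\Pi U'=0$. Thus $\Lambda(U)$ is a polynomial in $\Pi U=\bar\Phi-X$, and it is bounded in time.

So $\bar y^\dagger S'\bar w$ has average zero for every $S'\in\mathcal M(\bar w,X)$. By (C2), $\bar w=0$, and so $\bar e=0$. Every sequence $e(t_j)$ therefore has a subsequence tending to zero, which proves that $e(t)\to0$.

**Part 2) Condition (C1) is necessary.** Suppose that (C1) fails. Choose finitely many members of $\mathcal S$ which span its linear hull, and let $S_0\in\mathcal S$ be their sum. The rational matrix $S_0H(s)+H(-s)^\dagger S_0$ is identically singular. So it annihilates a non-zero real polynomial vector $b(s)$.

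Consider the pulse with $v=b(\partial)\rho$, and call its cost $\Delta_0$. It has $\tilde w=\chi(i\omega)b(i\omega)\tilde\rho\not\equiv0$. Since $D$ is injective, $e\not\equiv0$. By (A.1), $\langle S_0,\Delta_0\rangle=0$, while each summand of $S_0$ has non-negative inner product with $\Delta_0$. Hence $\langle S,\Delta_0\rangle=0$ for every $S\in\mathcal S$.

By Lemma A.2, for each $j\ge1$ there is a cycle with cost

$$\Delta_j\preceq-\Delta_0+2^{-j}I.$$

Subdivide it so that $|z|\le1$ and its running cost is at most $(|\Delta_0|+2)I$. Now run the pulse, the first cycle, the pulse again, the second cycle, and so on. After each pair the total cost is at most $I$.

The running cost of this plan is therefore bounded above. Also $z$ is bounded and $|\xi|\le\delta$. By Chapter 3 the plan is realized by a smooth regressor with $|\varphi|\le2\delta$, and $\delta$ was arbitrary. The error starts at zero and repeats the same non-zero pulse infinitely often.

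**Part 3) Condition (C2) is necessary.** Suppose that (C2) fails for $w$ and $X=[X_0\ X_1]$, and let $e,y$ be the steady response. We construct a plan of bounded running cost whose error is a non-zero multiple of $e$.

Let $\mathcal U_1$ be the space of $p\times N_1$ matrices with columns in $Y$. Let $\mathcal Z\subseteq\mathcal A_s$ be spanned by the generators

$$[\![UX_1^\dagger]\!]\quad(U\in\mathcal U_1,\ \Pi_1U=0),\qquad [\![U'(\Pi_1U)^\dagger-U(\Pi_1U')^\dagger]\!]\quad(U,U'\in\mathcal U_1).$$

A matrix $S\in\mathcal A_s$ orthogonal to $\mathcal Z$ satisfies (2.3) on the second block. It satisfies (2.3) on the first block because $S\mathcal A\subseteq\mathcal A$. So it belongs to $\mathcal M(w,X)$. The failure of (C2) now shows that the average $Z_0$ of $[\![yw^\dagger]\!]$ lies in $\mathcal Z$. Since $yw^\dagger$ is a finite sum of exponentials,

$$\int_0^t[\![yw^\dagger]\!]\,d\tau=tZ_0+O(1).$$

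If $\mathcal Z=\{0\}$, the plan with $\xi=0$ and $\Xi=0$ already has bounded running cost. Assume that $\mathcal Z\ne\{0\}$.

Suppose that $\Xi=X_1$ at a time $t_0$, and put $U(t)=-\int_{t_0}^ty\xi^\dagger\in\mathcal U_1$. Then $\Xi=X_1+\Pi_1U$. The part of the cost which involves $\xi$ is the line integral

$$\int[\![dU\,(X_1+\Pi_1U)^\dagger]\!]. \tag{A.4}$$

For $S\in\mathcal A_s$ orthogonal to $\mathcal Z$, the inner product of $S$ with (A.4) is the final value of $2\langle SU,X_1\rangle+\langle SU,\Pi_1U\rangle$. This vanishes if $\Pi_1U=0$. So (A.4) lies in $\mathcal Z$ whenever $\Xi$ returns to $X_1$.

Each generator, and its negative, is the value of (A.4) along such a returning path. For the first kind use the segment from $0$ to $U$. For the second use the parallelogram $0,\,U,\,U+U',\,U',\,0$.

These paths can be followed approximately from any starting time. The matrices

$$W_t=\int_t^{t+1}\rho(\tau-t)^2\,y(\tau)y(\tau)^\dagger d\tau$$

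are positive definite on $Y$, uniformly in $t$. Indeed, a shift only multiplies the Fourier coefficients of $y$ by numbers of modulus one. The shifts thus have compact closure, and every member of that closure spans $Y$ on every open interval.

For $Q\in\mathcal U_1$, the choice

$$\xi(\tau)=-\rho(\tau-t)^2\,Q^\dagger W_t^{-1}y(\tau),\qquad t\le\tau\le t+1,$$

changes $U$ by exactly $Q$, along a path of length $O(|Q|)$. Here the inverse is taken on $Y$. The contribution to (A.4) differs from that of the straight segment by $O(|Q|^2)$. Cut each side of a returning path into $\ell$ such steps. The resulting *maneuver* lasts at most $4\ell$, returns $\Xi$ exactly to $X_1$, and produces the desired generator up to $O(1/\ell)$.

Choose a basis $Z_1,\dots,Z_\nu$ of $\mathcal Z$ among the generators. There is a $c>0$ such that every $\zeta\in\mathcal Z$ has $\langle\zeta,\pm Z_j\rangle\le-3c|\zeta|$ for some index and sign. Fix $\ell$ so that the maneuvers for all $\pm Z_j$ have error at most $c$. Then fix $\lambda>0$ with $4\ell\lambda^2|Z_0|\le c$. Replace $(e,w,\xi)$ by $(\lambda e,\lambda w,\xi/\lambda)$. This does not change $\Xi$ or (A.4).

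Start with $\Xi(0)=X_1$ and perform maneuvers in succession. When the $i$th one ends, at time $t_i$, let $\zeta_i\in\mathcal Z$ be $\lambda^2t_iZ_0$ plus the sum of the integrals (A.4) so far. Choose the next maneuver so that $\langle\zeta_i,\pm Z_j\rangle\le-3c|\zeta_i|$. The increments of $\zeta_i$ are bounded by a constant $C$, and

$$|\zeta_{i+1}|^2\le|\zeta_i|^2-2c|\zeta_i|+C^2.$$

So $\zeta_i$ is bounded. The running cost, $\xi$ and $z$ are then bounded as well, and the plan is realized by a bounded regressor. Its error is a non-zero multisine, which does not tend to zero. ♦

## Proof of Theorem 4.2

*Proof.* Let $P=SR_p$. Every $a\in\mathbb C^n$ has the form $a=(i\omega I-R_s)b$. Then $E(i\omega)a=b$ and

$$a^*\Gamma_S(\omega)a=b^*\big[\,i\omega(P^\dagger-P)-R_s^\dagger P-P^\dagger R_s\big]b. \tag{A.5}$$

This is non-negative for all $b$ and all real $\omega$ exactly when $P$ is symmetric and $PR_s+R_s^\dagger P\preceq0$. In that case $\Gamma_S(\omega)$ is congruent to $-(PR_s+R_s^\dagger P)$ at every frequency. A matrix satisfying (C1) was shown above to be positive definite. Hence (C1) is equivalent to (4.1).

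Under (4.1), $\Gamma_S(\omega)\succ0$ for all $\omega$, so the same weight verifies (C2). Theorem 4.1 completes the proof. ♦

## Proof of Theorem 4.3

*Proof.* Let $S$ satisfy the constraints of the minimum. Since $e(0)=0$, Equations (2.2) and (A.3) give

$$\int_0^T|e|^2dt\le\frac1{2\pi}\int|E(i\omega)\tilde w_T|^2d\omega\le J(T)=V(0)-V(T)\le\langle\Phi_0,S\Phi_0\rangle.$$

This is the usual upper bound.

For the lower bound put

$$G=\Pi_0(\Phi_0\Phi_0^\dagger)=\Psi_0\Psi_0^\dagger+\Pi_0(\Xi_0\Xi_0^\dagger)\succ0.$$

Let $\beta$ be the supremum of $\int|e|^2$ over cycles with $\Delta\prec G$. We first show that the error integral of each such cycle can be obtained from $\Phi_0$.

Begin with $\ell$ sweeps of $-\Xi_0/\ell$, which bring $\Xi$ to zero. By (A.2) their total cost is $-\Pi_0(\Xi_0\Xi_0^\dagger)+O(1/\ell)$. Their running cost is at most $O(1/\ell)I$, and $|z|\le\delta|\Xi_0|+O(1/\ell)$. For large $\ell$ they are therefore realized with $|\varphi|\le C\delta$, where $C$ depends only on $\Phi_0$. They end with $e=0$, $\Xi=0$ and $\Psi\Psi^\dagger=G+O(1/\ell)$.

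Follow them by a fine subdivision of the given cycle. The segment from $G$ to $G-\Delta$ consists of positive definite matrices. So (3.1) holds, and this part is realized with $|\varphi|\le2\delta$. Since $\delta$ can be fixed as small as desired, the supremum over smooth regressors with any given bound is at least $\beta$.

If $\beta=\infty$, the upper bound shows that no admissible $S$ exists, and the formula holds. Suppose that $\beta<\infty$. The set

$$\mathcal C=\Big\{(Z,b)\in\mathcal A_s\times\mathbb R:\ \text{some cycle has }\Delta\prec Z\text{ and }\int|e|^2>b\Big\}$$

is an open convex cone which does not contain $(G,\beta)$. So there is a non-zero pair $(S,\mu)\in\mathcal A_s\times\mathbb R$ with

$$\langle S,Z\rangle-\mu b\ \ge\ 0\ \ge\ \langle S,G\rangle-\mu\beta\qquad\text{for all }(Z,b)\in\mathcal C.$$

The zero cycle gives $S\succeq0$ and $\mu\ge0$. If $\mu=0$, then $\langle S,G\rangle\le0$ forces $S=0$. We may therefore take $\mu=1$.

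Then $\langle S,\Delta\rangle\ge\int|e|^2$ for every cycle, so $S$ is admissible by Lemma A.1. Also $\langle\Phi_0,S\Phi_0\rangle=\langle S,G\rangle\le\beta$. Together with the upper bound, this proves equality and shows that the minimum is attained. The form of the constraint for $D=I$ follows from (A.5). ♦

## Proof of Theorem 4.4

Part (b) uses the following published result.

**Lemma A.3 (Bárány and Grinberg (1981)).** *For any sequence of vectors $v_j$ of norm at most one in a $d$-dimensional normed space, there are signs $\epsilon_j=\pm1$ such that every partial sum of $\sum_j\epsilon_jv_j$ has norm at most $2d$.*

*Proof of the theorem.* By Theorem 4.2, condition (C1) fails.

(a) Apply Part 2 of the proof of Theorem 4.1 with $\mathcal A=\mathbb R^{n\times n}$, and with $\mathcal L_1$ the space of allowed matrices $[A_1\cdots A_k]$. This gives a bounded smooth regressor $(\psi,\kappa(\sigma))$ and a solution with $e\not\to0$. Moreover $\sigma(0)=0$, $0\le\sigma\le kn$, $|\dot\sigma|\le1$ and $\dot\sigma e\equiv0$.

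Choose

$$A_1=\dots=A_k=0,\qquad (f_1,\dots,f_k)(x)=\kappa(x_1),\qquad A_{k+1}=-I,\qquad B=[\,0\ \ \iota_1],\qquad g(u)=u.$$

Let $f_{k+1}$ be smooth, zero for $|x|\le kn$, and equal to $x$ for large $|x|$. Bounded inputs then give bounded states.

For $x(0)=0$ and $u=(\psi,\dot\sigma)$ the state is $x=\sigma\iota_1$. Start the errors in $A_{k+1}$ and in the last column of $B$ at zero. They remain zero, because $f_{k+1}(x)=0$ and $\dot\sigma e=0$. The remaining error equations are those of the constructed solution.

(b) Apply Part 2 with $\mathcal A=\mathbb R^{n\times n}$ and $N_1=0$. This gives a plan $(e,w)$ with $e\not\to0$, with $w$ bounded, and with running cost $\Delta(t)$ bounded above. It is a concatenation of compactly supported pieces, each a copy of the pulse or a scaled cycle. With fine enough subdivisions, the integrals of $|y|$ over the pieces are uniformly bounded. Reversing the sign of a piece does not change $\Delta(t)$.

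Let $x(t)$ be the given solution, and put $\xi=(f_1(x),\dots,f_k(x))$, which is bounded. Apply Lemma A.3 to the integrals of $y\xi^\dagger$ over the pieces. It gives signs for which $\Xi(t)=-\int_0^ty\xi^\dagger$ is bounded. The plan $(e,w,\xi,\Xi)$ has bounded $z$, and its running cost $\Delta(t)+\Xi\Xi^\dagger$ is bounded above. So it is realized with $\psi$ as small as desired.

Since $m\ge2n$, there is an $m\times n$ matrix $Q$ with orthonormal columns and $BQ=0$. The input $u=Q\psi$ leaves $x(t)$ unchanged. The errors $[\hat A_1-A_1\ \cdots\ \hat A_k-A_k]=\Xi$ and $\hat B-B=\Psi Q^\dagger$ then satisfy the learning rule, with the prescribed state error $e$. ♦
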